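\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Cp}{\operatorname{Cap}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{\Large A Dirichlet Principle for Scan Statistics and a Universal Run-Length Formula for Nonparametric Change-Point Detection}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract:} A sliding-window detector is calibrated through its average run length (ARL) to a false alarm. Sharp formulas for the ARL exist for special statistics, chiefly moving sums and Gaussian fields. Nonparametric detectors are instead calibrated by Gaussian approximations, union bounds or simulation. We characterize the ARL of every detector whose statistic is a symmetric function of the last $B$ i.i.d.\ observations, on any sample space. Up to absolute constants it equals $B$ divided by a capacity, the minimum of a quadratic form that involves only two consecutive windows. The ratio tends to one, with an explicit error bound, when false alarms come in short clumps, and every trial function gives a finite-sample guarantee. We then evaluate the capacity for the maximum mean discrepancy over an arbitrary bounded function class, which covers kernel, Kolmogorov--Smirnov and Wasserstein statistics. Throughout the moderate deviation range the ARL is asymptotic to $B/\{2\alpha\log(1/\alpha)\}$, where $\alpha$ is the significance level of a single window. The function class, the dimension and the distribution enter only through $\alpha$.}

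\medskip
{\small\noindent\textbf{Keywords:} Average run length; Capacity; Change-point detection; Maximum mean discrepancy; Scan statistics.}

\medskip
{\small\noindent\textbf{Subject Classifications:} Primary 62L10; Secondary 60G70, 60J45, 62G10.}

\section{INTRODUCTION}

Observations $x_1,x_2,\ldots$ arrive from a domain $\mathcal X$. They are i.i.d.\ with law $P$ until an unknown change-point, which we wish to detect soon after it occurs. A common online procedure tests the most recent $B$ observations at every step and stops at the first rejection. Its threshold is set to give a prescribed average run length (ARL), the mean stopping time when nothing changes. Let $\alpha$ be the probability that one window is rejected. Consecutive windows overlap almost entirely, so false alarms come in clumps, and the order of the ARL can lie anywhere between $1/\alpha$ and $B/\alpha$. The calibration problem is to locate it in this range.

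For complex data one wants a nonparametric statistic, and then the problem is hard. Li, Xie, Dai and Song (2015) posed it for their kernel scan $B$-statistic. They obtained a formula by treating the statistic as a Gaussian random field, while observing that it is not asymptotically normal. The difficulty is general. The classical methods need an explicit description of the process near a rare exceedance, and for a general statistic none is available.

In this paper we show that no such description is needed. We assume only that the statistic ignores the order of the observations within the window. For the alarm set $A\subset\mathcal X^B$ and two consecutive windows $W_0,W_1$, put
\[
\Cp(A)=\min\Big\{\tfrac B2\,\E\big[g(W_1)-g(W_0)\big]^2+\E\, g(W_0)^2:\ g\text{ symmetric},\ g\ge1\text{ on }A\Big\}.
\]
Theorem \ref{thm:main} says that the ARL always lies between $B/\{34\Cp(A)\}$ and $4B/\Cp(A)$. It also says that
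\begin{equation}\label{eq:intro1}
{\rm ARL}\sim B/\Cp(A)
\end{equation}
when clumps are short compared with the window, in a sense that is again defined by the minimization. This is a Dirichlet principle, of the kind known for reversible Markov chains. Here it holds although the ordered window is far from reversible and the unordered window is not Markov.

The second main result is an explicit evaluation. Let the statistic be the maximum mean discrepancy (MMD) over any bounded class of functions. Theorem \ref{thm:mmd} shows that, in the whole moderate deviation range,
\begin{equation}\label{eq:intro2}
{\rm ARL}\sim\frac{B}{2\alpha\log(1/\alpha)}.
\end{equation}
No smoothness, spectral condition or central limit theorem is assumed, and the class and the distribution may vary with $B$. Thus one formula turns a target ARL into a one-window significance level for all these detectors.

We also prove that (1) on a fixed finite sample space, (\ref{eq:intro1}) holds for every symmetric statistic as soon as ${\rm ARL}/B\to\infty$; (2) the scan $B$-statistic obeys (\ref{eq:intro2}); and (3) for any degenerate $U$-statistic, in any dimension, the null law of one window gives an explicit finite-sample lower bound on the ARL.

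\subsection{Related Work}

Sharp false-alarm rates are known for Gaussian and chi-square fields (Piterbarg, 1996), for moving sums (Fang and Siegmund, 2016), and for smooth functions of finite-dimensional moving averages (Chan and Lai, 2003). Yakir (2013) develops the change-of-measure method used by Li et al.\ (2015). Each of these analyses identifies a local random walk or Gaussian field. General results for $m$-dependent sequences, such as those of Janson (1984), express the run length through the joint law of about $B$ overlapping windows. That law is the hard part of the problem, and Theorem \ref{thm:main} replaces it with the law of two windows.

Nonparametric window detectors were studied by Kifer, Ben-David and Gehrke (2004). For kernel detectors, Wei and Xie (2022) extend the approximations of Li et al.\ to a CUSUM procedure, and Cobb, Van Looveren and Klaise (2022) calibrate by simulation. Kalinke and Gavioli-Akilagun (2025) prove one-sided ARL bounds for a random-feature detector. Boniece, Horv\'ath and Trapani (2025) give limit theorems for monitoring with degenerate $U$-statistics as the training sample grows. For arbitrary $p$-values the union bound gives an ARL of order at least $1/\alpha$ (see Nguyen and Wang, 2026), which falls short of (\ref{eq:intro2}) by a factor of order $B/\log(1/\alpha)$. We know of no earlier result that gives the ARL for all symmetric statistics, even up to constants, or its exact asymptotics for general function classes.

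Our tools come from the potential theory of Markov processes; see Aldous (1989) and Bovier and den Hollander (2015). Maximal inequalities in terms of a Dirichlet form are due to Kipnis and Varadhan (1986), and the pairing of forward and backward martingales to Lyons and Zheng (1988). Second-moment bounds by capacity are standard (Benjamini, Pemantle and Peres, 1995). Iscoe and McDonald (1989) used capacities and radial trial functions for Hilbert-valued Ornstein--Uhlenbeck processes. The resampling dynamics below is that of Benjamini, H\"aggstr\"om, Peres and Steif (2003). For Gaussian sums under these dynamics, Khoshnevisan, Levin and M\'endez-Hern\'andez (2005) found the order $\alpha\log(1/\alpha)$ of the exceedance probability. The new step here is to transfer the capacity, with constant one, to the sliding window.

The proof of Theorem \ref{thm:mmd} uses the one-sided increment bounds of the entropy method (Boucheron, Lugosi and Massart, 2013). Along the way it shows that the tail of the MMD is locally exponential, a property known for suprema of Gaussian processes (Lifshits, 1995).

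We write $\E[X;E]=\E[X\mathbf 1_E]$, $Pf=\int f\,dP$ and $t_\pm=\max(\pm t,0)$. Functions on $\mathcal X^B$ are regarded as random variables under $P^B$, and $\|g\|$ is the $L^2$ norm. A set or function is \emph{symmetric} if it is invariant under permutations of the $B$ coordinates. All sets and functions are measurable, and all probabilities refer to the null hypothesis.

\section{BACKGROUND}\label{sec:back}

Let $\cF=-\cF$ be a countable, uniformly bounded class of functions on $\mathcal X$. After centering and scaling, we assume that $Pf=0$ and $|f|\le1$ for $f\in\cF$. For a window $w=(w_1,\ldots,w_B)$ put
\begin{equation}\label{eq:S}
S(w)=\sup_{f\in\cF}\sum_{i=1}^Bf(w_i),\qquad \sigma^2=\sup_{f\in\cF}Pf^2 .
\end{equation}
Then $S/B$ is the MMD over $\cF$ between the window and $P$ (Gretton et al., 2012).

The scan $B$-statistic compares one test block with $N$ reference blocks that slide together. We take the reference pool to be unlimited, so that the new reference points are fresh independent draws. One observation is then a column $x=(x^{(1)},\ldots,x^{(N)},y)$ of $N$ reference points and one test point. For a bounded kernel $k$ with a separable reproducing kernel Hilbert space, let
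\[
\xi(x)=N^{-1/2}\big(k(x^{(j)},\cdot)-k(y,\cdot)\big)_{j\le N}.
\]
This Hilbert-valued variable has mean zero. We assume that its covariance operator $\Sigma$ is nonzero, and scale $k$ so that the Hilbert norm satisfies $|\xi|\le1$. The standardized statistic of Li et al.\ (2015) is
\begin{equation}\label{eq:Z}
Z'(w)=\frac{\sum_{i\ne j}\langle\xi(w_i),\xi(w_j)\rangle}{\{2B(B-1)\}^{1/2}\,\|\Sigma\|_{\rm HS}} .
\end{equation}

For $g\in L^2(P^B)$, let $\E_ig$ be the average of $g$ over coordinate $i$. Let $g^{(i)}$ be the value of $g$ when that coordinate is replaced by an independent copy. Define
\[
Lg=\sum_{i=1}^B(g-\E_ig),\qquad
\cE(g,\tilde g)=\E[g\,L\tilde g]=\frac12\sum_{i=1}^B\E\big[(g-g^{(i)})(\tilde g-\tilde g^{(i)})\big],
\]
and $\cE(g)=\cE(g,g)$. This is the Efron--Stein form, and $\cE(g)\le B\|g\|^2$. In the orthogonal Hoeffding decomposition $g=\sum_{d=0}^Bg_d$ we have $Lg_d=d\,g_d$. In particular, $LZ'=2Z'$.

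\section{CAPACITY OF A SCAN STATISTIC}

\subsection{Online Change-Point Detection}

Let $(x_i)_{i\in\mathbb Z}$ be i.i.d.\ with law $P$, let $B\ge2$, and let $W_t=(x_{t-B+1},\ldots,x_t)$. A detector is given by a symmetric alarm set $A\subset\mathcal X^B$ with $\alpha=P^B(A)>0$. It stops at
\begin{equation}\label{eq:T}
T=\inf\{t\ge B:W_t\in A\},
\end{equation}
and its ARL is $\E T$. For symmetric $g$ we have $\cE(g)=\frac B2\E[g(W_1)-g(W_0)]^2$.

\subsection{Capacity and Clump Index}

For $\lambda>0$ define
\[
\Cp_\lambda(A)=\min\{\cE(g)+\lambda\|g\|^2:\ g\ge1\text{ on }A\},\qquad \Cp(A)=\Cp_1(A).
\]
Consider the \emph{resampling dynamics}, in which each coordinate is replaced by a fresh draw from $P$ at the times of its own unit-rate Poisson clock. Its generator is $-L$. Let $H_A$ be its hitting time of $A$, and put $h_\lambda(w)=\E_we^{-\lambda H_A}$.

\begin{lemma}[Equilibrium potential]\label{lem:pot}
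The function $h_\lambda$ is symmetric, takes values in $[0,1]$, equals one on $A$ and attains the minimum. The function $\mu_\lambda=(\lambda+L)h_\lambda$ is nonnegative and vanishes off $A$, and $\Cp_\lambda(A)=\E\mu_\lambda=\lambda\E h_\lambda$.
\end{lemma}

We call $h=h_1$ the potential of $A$ and write $\mu=\mu_1$. By construction, potentials are monotone and subadditive in $A$, and hence so are capacities. The \emph{clump index} of $A$ is
\[
\eta=\|h\|^2/\Cp(A).
\]
Here $\Cp(A)$ is the probability that the stationary dynamics visits $A$ within an exponential time after $0$, and $\|h\|^2$ is the probability that it does so both before and after $0$. So $\eta$ is small when clumps of visits are short compared with the time needed to renew a window. From Lemma \ref{lem:pot} and $\cE(g)\le B\|g\|^2$,
\begin{equation}\label{eq:basic}
\Cp(A)\le\eta\le1,\qquad \eta\ge1/(B+1),\qquad \Cp(A)\le(B+1)\alpha .
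\end{equation}

\subsection{Analytical Expression for the Summed Covariance}

The first link between the sliding window and the capacity is an exact identity.

\begin{lemma}[Covariance along the sliding window]\label{lem:cov}
Let $\gamma(j)=\E[\mu(W_0)\mu(W_j)]$. Then
\[
\sum_{j=0}^B\gamma(j)=(B+1)\Cp(A),\qquad \sum_{j=0}^Bj\gamma(j)\le(B+1)^2\,\eta\,\Cp(A).
\]
\end{lemma}

Both lemmas are proved in Appendix \ref{app:cov}.

\subsection{Examples of Detection Statistics}\label{sec:ex}

\noindent\textbf{Distances between distributions.} The statistic (\ref{eq:S}) gives the kernel MMD, the Kolmogorov--Smirnov statistic and its multivariate versions, and the Wasserstein-1 distance on a bounded separable metric space.

\medskip\noindent\textbf{Two-sample tests against a stored reference.} Conditionally on an independent reference sample, any two-sample statistic that ignores the order of the window is of the form (\ref{eq:T}). This includes rank, graph-based and classifier statistics.

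\medskip\noindent\textbf{A single outlier.} Let $A$ be the event that some coordinate falls in a given set of probability $p$. Then $h=Bp/(1+Bp)$ off $A$. As $p\to0$ we get $\Cp(A)\sim2Bp$, $\eta\to1/2$ and $\E T\sim1/p$. A clump lasts for a whole window, and $\E T\cdot\Cp(A)/B\to2$. Hence (\ref{eq:intro1}) cannot hold without a condition on clumps.

\section{THEORETICAL APPROXIMATIONS}

\subsection{Theoretical Approximation for the ARL of a General Scan Statistic}

Our main result requires nothing beyond the setting of (\ref{eq:T}).

\begin{theorem}[Dirichlet principle for the ARL]\label{thm:main}
Let $P$ be any distribution, let $B\ge2$, and let $A$ be any symmetric set of positive probability.
\begin{enumerate}
\item[(i)] For every $g\in L^2(P^B)$ with $g\ge1$ on $A$,
\[
\E T\ \ge\ \frac{B}{\big(\cE(g)^{1/2}+4\|g\|\big)^2}-B .
\]
\item[(ii)] We have $\ \dfrac{B}{34\Cp(A)}\le\E T\le\dfrac{4B}{\Cp(A)}$.
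\item[(iii)] For an absolute constant $C$,
\[
1-9\eta^{1/2}\ \le\ \frac{\E T\cdot\Cp(A)}{B}\ \le\ 1+C\eta^{1/4}.
\]
\end{enumerate}
Moreover, along any sequence of detectors with $\Cp(A)\to0$, the variable $T/\E T$ converges in distribution to a standard exponential.
\end{theorem}

Part (i) turns any trial function into a false-alarm guarantee. The guarantee depends on two expectations over a pair of consecutive windows. When $\eta\to0$, the choice $g=h$ loses nothing to first order.

The proof is in Appendix \ref{app:main}. The idea is to forget the order of the observations that were present at time $0$. The observation that leaves next is then a uniformly chosen old one. This agrees with the resampling dynamics, except that new observations are never removed. We control the discrepancy by reversing time and forgetting the order of the new observations, which turns it into a martingale of small variance.

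The next lemma gives two ways to check that $\eta$ is small. Its proof is in Appendix \ref{app:clump}.

\begin{lemma}[Short clumps]\label{lem:clump}
\begin{enumerate}
\item[(i)] If $P$ has finite support and $\Cp(A)<1$, then $\eta\le C_P/\log\{1/\Cp(A)\}$, where $C_P$ depends only on $P$.
\item[(ii)] Let $A=\{Y>0\}$, where changing one coordinate changes $Y$ by at most one. Suppose that $\Cp(\{Y>-y\})\le Me^{Ky}$ for all $y\ge0$, with $M<1$ and $K\ge0$. Then $\|h\|^2\le C_KM/\log(1/M)$, where $C_K$ depends only on $K$.
\end{enumerate}
\end{lemma}

For a fixed $P$ with finite support, Theorem \ref{thm:main} and part (i) of the lemma show that $\E T\sim B/\Cp(A)$ for every sequence of symmetric detectors with $\E T/B\to\infty$.

\subsection{Theoretical Approximation for the ARL of MMD Scan Statistics}

We now let $B\to\infty$ and allow $\mathcal X$, $P$, $\cF$ and the threshold $u$ to depend on $B$.

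\begin{theorem}[Universal ARL formula]\label{thm:mmd}
Let $S$ and $\sigma$ be as in (\ref{eq:S}), with $\sigma$ bounded away from zero. Let $A=\{S>u\}$ with $u>0$, and let $\alpha=\PP(S>u)$. Suppose that $\E S=o(u)$ and $u=o(B)$. Then $\log(1/\alpha)\sim u^2/(2B\sigma^2)$, $\eta=O(1/\log(1/\alpha))$, and
\begin{equation}\label{eq:univ}
\E T=\frac{B}{2\alpha\log(1/\alpha)}\,[1+o(1)].
\end{equation}
\end{theorem}

The hypotheses say that the threshold is large compared with the null mean and small compared with the window length. For a fixed bounded kernel, or for the Kolmogorov--Smirnov statistic, they amount to $\alpha\to0$ and $\log(1/\alpha)=o(B)$. To reach a target ARL one solves (\ref{eq:univ}) for $\alpha$ and runs an ordinary level-$\alpha$ test on each window.

The proof is in Appendix \ref{app:mmd}. It never approximates $\alpha$ beyond its logarithm. Because $S$ is a supremum of sums, its tail cannot fall faster near $u$ than a certain exponential. A sharp logarithmic Sobolev inequality shows that it cannot fall more slowly either. This rigidity forces an exponential function of $S$ to be nearly harmonic, which identifies the capacity.

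Formula (\ref{eq:univ}) survives small perturbations of the statistic (Lemma \ref{lem:stab}). One such perturbation gives the scan $B$-statistic.

\begin{corollary}[Scan $B$-statistic]\label{cor:scanB}
Fix $k$, $N$ and the null distribution. Let $A=\{Z'>b\}$ and $\alpha=\PP(Z'>b)$, with $b\to\infty$ and $b=o(B)$. Then (\ref{eq:univ}) holds.
\end{corollary}

For $1\ll b^2\ll B$, the Gaussian-field formula in Theorem 4.2 of Li et al.\ (2015) reduces to
\begin{equation}\label{eq:gauss}
\frac{B\sqrt{2\pi}\,e^{b^2/2}}{2b}\ \sim\ \frac{B}{4\alpha_0\log(1/\alpha_0)},
\end{equation}
where $\alpha_0$ is the standard normal tail at $b$. Thus, for a fixed kernel, the Gaussian relation between level and ARL remains off by a factor of two even when the true level is substituted for $\alpha_0$.

\section{FINITE-SAMPLE CORRECTION FOR NON-NORMALITY}

Li et al.\ (2015) adjust their formula using the third moment of $Z'$. Theorem \ref{thm:main} lets us use the whole one-window law. It gives a rigorous bound for every kernel, dimension, window length and threshold.

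\begin{theorem}[ARL bound from the one-window law]\label{thm:rice}
Let $Z$ be a square-integrable, completely degenerate $U$-statistic of order $d\ge1$ of the window, so that $LZ=dZ$. Let $A=\{Z>b\}$ have positive probability, and let $0\le a<b$. Then
\[
\E T\ \ge\ \frac{B}{\big\{(d/J)^{1/2}+4\,\PP(Z>a)^{1/2}\big\}^2}-B,
\qquad\text{where}\quad J=\int_a^b\frac{dz}{\E[Z;Z>z]} .
\]
\end{theorem}

The scan $B$-statistic has $d=2$. If the standard normal law is inserted and $a=b-b^{-1}\log b$, the bound is asymptotic to (\ref{eq:gauss}). With the true law, in the setting of Corollary \ref{cor:scanB}, the best choice of $a$ makes it asymptotic to the true ARL. Appendix \ref{app:rice} proves the theorem and this last claim.

\section{DISCUSSIONS}

Several questions remain. (1) We use independence and the symmetry of a single window. Serially dependent data, two adjacent sliding windows and scans over several window lengths are not covered. The last of these includes the offline scan $B$-statistic. (2) Theorem \ref{thm:main} applies when $u$ is of order $B$, but we have not evaluated the capacity there. The jumps of the statistic then matter, and we do not expect a universal formula. (3) We give no rate for the $o(1)$ in (\ref{eq:univ}) and report no simulations. The exponent $1/4$ in Theorem \ref{thm:main} may well be improvable. For a guarantee at a given sample size one should use Theorem \ref{thm:main}(i) or Theorem \ref{thm:rice}.

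\section*{REFERENCES}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aldous, D. (1989). \emph{Probability Approximations via the Poisson Clumping Heuristic}. Springer.

Benjamini, I., H\"aggstr\"om, O., Peres, Y. and Steif, J. E. (2003). Which properties of a random sequence are dynamically sensitive? \emph{Ann. Probab.} 31.

Benjamini, I., Pemantle, R. and Peres, Y. (1995). Martin capacity for Markov chains. \emph{Ann. Probab.} 23.

Boniece, B. C., Horv\'ath, L. and Trapani, L. (2025). Sequential monitoring for distributional changepoints using degenerate U-statistics. arXiv:2510.22368.

Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math. Acad. Sci. Paris} 334.

Bovier, A. and den Hollander, F. (2015). \emph{Metastability: A Potential-Theoretic Approach}. Springer.

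Chan, H. P. and Lai, T. L. (2003). Saddlepoint approximations and nonlinear boundary crossing probabilities of Markov random walks. \emph{Ann. Appl. Probab.} 13.

Chow, Y. S. (1960). A martingale inequality and the law of large numbers. \emph{Proc. Amer. Math. Soc.} 11.

Cobb, O., Van Looveren, A. and Klaise, J. (2022). Sequential multivariate change detection with calibrated and memoryless false detection rates. \emph{AISTATS}.

Diaconis, P. and Saloff-Coste, L. (1996). Logarithmic Sobolev inequalities for finite Markov chains. \emph{Ann. Appl. Probab.} 6.

Fang, X. and Siegmund, D. (2016). Poisson approximation for two scan statistics with rates of convergence. \emph{Ann. Appl. Probab.} 26.

Gretton, A., Borgwardt, K. M., Rasch, M. J., Sch\"olkopf, B. and Smola, A. (2012). A kernel two-sample test. \emph{J. Mach. Learn. Res.} 13.

Iscoe, I. and McDonald, D. (1989). Large deviations for $\ell^2$-valued Ornstein--Uhlenbeck processes. \emph{Ann. Probab.} 17.

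Janson, S. (1984). Runs in $m$-dependent sequences. \emph{Ann. Probab.} 12.

Kalinke, F. and Gavioli-Akilagun, S. (2025). Optimal online change detection via random Fourier features. arXiv:2505.17789.

Khoshnevisan, D., Levin, D. A. and M\'endez-Hern\'andez, P. J. (2005). On dynamical Gaussian random walks. \emph{Ann. Probab.} 33.

Kifer, D., Ben-David, S. and Gehrke, J. (2004). Detecting change in data streams. \emph{VLDB}.

Kipnis, C. and Varadhan, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. \emph{Comm. Math. Phys.} 104.

Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

Li, S., Xie, Y., Dai, H. and Song, L. (2015). Scan $B$-statistic for kernel change-point detection. arXiv:1507.01279.

Lifshits, M. A. (1995). \emph{Gaussian Random Functions}. Kluwer.

Lyons, T. J. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque} 157--158.

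Nguyen, H. D. and Wang, D. (2026). Statistical process control via $p$-values. arXiv:2601.17319.

Piterbarg, V. I. (1996). \emph{Asymptotic Methods in the Theory of Gaussian Processes and Fields}. AMS.

Wei, S. and Xie, Y. (2022). Online kernel CUSUM for change-point detection. arXiv:2211.15070.

Yakir, B. (2013). \emph{Extremes in Random Fields}. Wiley.
\par}

\appendix

\section{POTENTIAL AND COVARIANCE CALCULATION}\label{app:cov}

\begin{proof}[Proof of Lemma \ref{lem:pot}]
Symmetry and the stated values follow from the definition. Off $A$, conditioning on the first ring of a clock gives $(B+\lambda)h_\lambda=\sum_i\E_ih_\lambda$, that is, $\mu_\lambda=0$. On $A$ we have $h_\lambda=1\ge\E_ih_\lambda$, so $\mu_\lambda\ge0$. If $g\ge1$ on $A$, then
\[
\cE(g,h_\lambda)+\lambda\E[gh_\lambda]=\E[g\mu_\lambda]\ge\E\mu_\lambda=\E[h_\lambda\mu_\lambda]=\cE(h_\lambda)+\lambda\|h_\lambda\|^2 .
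\]
The Cauchy--Schwarz inequality now shows that $h_\lambda$ is the minimizer. Finally, $\E Lh_\lambda=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cov}]
For symmetric $g$, the component $g_d$ is a sum of $\binom Bd$ copies of one degenerate function, one for each $d$-subset of the window. Copies on different sets of observations are orthogonal. For $0\le j\le B$ the windows $W_0$ and $W_j$ share $B-j$ observations, so
\[
\E[g(W_0)g(W_j)]=\sum_d\binom{B-j}d\binom Bd^{-1}\|g_d\|^2 .
\]
Moreover,
\[
\sum_{j=0}^B\binom{B-j}d=\frac{B+1}{d+1}\binom Bd,\qquad
\sum_{j=0}^Bj\binom{B-j}d=\binom{B+1}{d+2}\le\frac{(B+1)^2}{(d+1)^2}\binom Bd .
\]
Take $g=\mu=(1+L)h$. Then $\sum_d\|g_d\|^2/(d+1)=\E[h\mu]=\Cp(A)$ and $\sum_d\|g_d\|^2/(d+1)^2=\|h\|^2$.
\end{proof}

\section{PROOF OF THEOREM \ref{thm:main}}\label{app:main}

We relate the ARL to hitting probabilities, derive an optional stopping identity, and then prove the lower and upper bounds in turn. We omit $A$ from the notation for capacities.

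\subsection{Step One: Hitting Probabilities}

Let $\tau=\inf\{s\ge0:W_s\in A\}$, which has the law of $T-B$. Any $n$ consecutive windows use $n+B-1$ observations. Cutting the data into disjoint stretches of that length gives
\begin{equation}\label{eq:up}
\E T\le(n+B-1)/\PP(\tau<n).
\end{equation}
Now let $n\ge m\ge0$. The event $\{\tau=n\}$ implies two independent events. The first is $\{\tau>n-m-B\}$. The second is that $W_n\in A$ while $W_{n-m},\ldots,W_{n-1}\notin A$, and it has probability $\PP(\tau=m)$. Summing over $n\ge m$ gives
\begin{equation}\label{eq:haz}
\PP(\tau\ge m)\le\PP(\tau=m)\,(B+\E\tau)=\PP(\tau=m)\,\E T .
\end{equation}
So $\tau$ can be coupled below a geometric variable on $\{0,1,\ldots\}$ with mean $\E T-1$. The two means differ by $B-1$. Hence $T/\E T$ is asymptotically standard exponential when $\E T/B\to\infty$. The last assertion of the theorem will therefore follow from (ii).

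\subsection{Step Two: Forward and Backward Martingales}

Fix $\lambda\ge1$. For $s-B<j\le s$, let $D_{s,j}$ be $h_\lambda(W_s)$ minus its average over $x_j$. Then $(Lh_\lambda)(W_s)=\sum_jD_{s,j}$, and by symmetry $\E D_{s,j}^2=\cE(h_\lambda)/B\le\Cp_\lambda/B$. Put $c_0=0$ and, for $1\le s\le B$,
\[
c_s=\frac1s\sum_{j=1}^sD_{s,j},\qquad e_s=D_{s,s}-c_s .
\]

\emph{Backward structure.} Let $\mathcal H_s$ consist of the events invariant under permutations of $x_1,\ldots,x_s$. These $\sigma$-fields decrease in $s$. The variable $D_{s,s}$ is $\mathcal H_{s-1}$-measurable, and $\E[D_{s,s}\mid\mathcal H_s]=c_s$. Therefore $e_B,e_{B-1},\ldots,e_1$ are martingale differences, and
\begin{equation}\label{eq:var}
\E c_s=0,\qquad \E c_s^2\le\Cp_\lambda/B,\qquad\E e_s^2\le\Cp_\lambda/B .
\end{equation}

\emph{Forward structure.} For $0\le s\le B$, let $\mathcal G_s$ consist of the events determined by $x_{1-B},\ldots,x_s$ that are invariant under permutations of $x_{s-B+1},\ldots,x_0$. These $\sigma$-fields increase in $s$. The variable $c_s$ and all symmetric functions of $W_s$ are $\mathcal G_s$-measurable. For $s<B$, symmetry gives
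\[
\E[h_\lambda(W_{s+1})\mid x_i,\ i\le s]=h_\lambda(W_s)-D_{s,s-B+1}.
\]
Averaging over the permutations yields
\begin{equation}\label{eq:drift}
\E[h_\lambda(W_{s+1})\mid\mathcal G_s]=h_\lambda(W_s)-\frac{(Lh_\lambda)(W_s)-sc_s}{B-s}.
\end{equation}
Define weights by $v_0=1$ and, for $0\le s\le B$,
\[
v_{s+1}=\frac{B-s}{B-s+\lambda}\,v_s,\qquad \pi_s=v_s-v_{s+1}=\frac{\lambda v_s}{B-s+\lambda}.
\]
Since $\lambda v_{s+1}=(B-s)\pi_s$, equation (\ref{eq:drift}) shows that
\[
M_n=\lambda v_nh_\lambda(W_n)+\sum_{s<n}\pi_s\{\mu_\lambda(W_s)-sc_s\},\qquad 0\le n\le B,
\]
is a $(\mathcal G_n)$-martingale with mean $\Cp_\lambda$. The same formula gives $M_{B+1}=M_B$, because $v_{B+1}=0$ and $(Lh_\lambda)(W_B)=Bc_B$.

\begin{lemma}[Stopping identity]\label{lem:stop}
Let $1\le m\le B+1$, and put $R_n=\sum_{n<s<m}s\pi_se_s$. Let $\rho$ be a $(\mathcal G_s)$-stopping time with $W_\rho\in A$ on $\{\rho<m\}$. Then $c_\rho\ge0$ on that event, and
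\begin{equation}\label{eq:stop}
\E\Big[\lambda v_{\rho\wedge m}h_\lambda(W_{\rho\wedge m})+\sum_{s<\rho\wedge m}\pi_s\mu_\lambda(W_s)\Big]
=\Cp_\lambda+\E[R_\rho-\rho\,\pi_\rho c_\rho;\ \rho<m].
\end{equation}
\end{lemma}

\begin{proof}
On $A$ the potential takes its largest possible value, so every $D_{\rho,j}\ge0$. By optional stopping and $\E c_s=0$, the left side of (\ref{eq:stop}) equals $\Cp_\lambda-\E\sum_{\rho\le s<m}s\pi_sc_s$. For $s>\rho$, substitute $c_s=D_{s,s}-e_s$. The event $\{\rho<s\}$ does not depend on $x_s$, so $\E[D_{s,s};\rho<s]=0$.
\end{proof}

\subsection{Step Three: Lower Bound on the ARL}

Let $\lambda\ge3$. Comparing successive ratios shows that $(\pi_s)$ is the Binomial$(B,U)$ law mixed over $U\sim{\rm Beta}(1,\lambda)$. In particular,
\[
\bar v:=\sum_{s=0}^Bv_s=1+\frac B{\lambda+1}\le B .
\]
Let a tilde denote the weights with parameter $\lambda-1$. Then $\pi_s=\lambda\tilde v_s/(B+\lambda)$, and so $\pi_s^2/v_s\le\lambda^2\tilde\pi_s/\{(B+\lambda)(\lambda-1)\}$. Also $\sum_s s^2\tilde\pi_s=B(2B+\lambda-1)/\{\lambda(\lambda+1)\}$. Hence
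\begin{equation}\label{eq:K}
\sum_{s=0}^B\frac{s^2\pi_s^2}{v_s}\le\frac{2B\lambda}{\lambda^2-1}.
\end{equation}

We use the H\'ajek--R\'enyi inequality for martingales (Chow, 1960). For a square-integrable martingale with $X_0=0$ and levels $0<t_1\le t_2\le\cdots$, it states that
\[
\PP(|X_j|\ge t_j\text{ for some }j)\le\sum_j\E(X_j-X_{j-1})^2/t_j^2 .
\]
Take $m=B+1$ and apply this to $R_B=0,R_{B-1},\ldots,R_0$, with levels $z+av_n$ for $a,z>0$. Integrating over $z$ and using (\ref{eq:var}) and (\ref{eq:K}),
\[
\E\max_{n\le B}(R_n-av_n)_+\le\sum_{s=1}^B\frac{s^2\pi_s^2\,\E e_s^2}{av_{s-1}}\le\frac{2\lambda\Cp_\lambda}{a(\lambda^2-1)} .
\]
Let $Q=\E[v_\tau;\tau\le B]=\sum_s\pi_s\PP(\tau\le s)$. With $\rho=\tau$, the left side of (\ref{eq:stop}) is $\lambda Q$. Thus
\[
\lambda Q\le\Cp_\lambda+\min_{a>0}\Big\{aQ+\frac{2\lambda\Cp_\lambda}{a(\lambda^2-1)}\Big\}
=\Cp_\lambda+2\Big(\frac{2\lambda Q\Cp_\lambda}{\lambda^2-1}\Big)^{1/2}.
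\]
Solving this quadratic inequality gives, for $\lambda\ge3$,
\[
\frac{\lambda Q}{\Cp_\lambda}\le\frac{\sqrt{\lambda^2+1}+\sqrt2}{\sqrt{\lambda^2+1}-\sqrt2}\le\frac{\lambda+\sqrt2}{\lambda-\sqrt2}\le\frac{\lambda+9}{\lambda+1}.
\]
Both $v_s/\pi_s$ and $\PP(\tau\ge s)$ decrease in $s$. By (\ref{eq:haz}) and Chebyshev's association inequality,
\[
Q\,\E T\ge\sum_sv_s\PP(\tau\ge s)\ge\bar v\sum_s\pi_s\PP(\tau\ge s)\ge\bar v(1-Q).
\]
Therefore
\[
\E T+B\ge\frac{\bar v}Q\ge\frac{B}{(1+9/\lambda)\Cp_\lambda}.
\]
Given $g\ge1$ on $A$, put $r=\cE(g)^{1/2}/\|g\|$ and choose $\lambda=3+3r$. Then
\[
(1+9/\lambda)\Cp_\lambda\le(1+9/\lambda)(r^2+\lambda)\|g\|^2\le(r^2+6r+12)\|g\|^2\le(r+4)^2\|g\|^2 ,
\]
which proves (i).

For $g=h$, the denominator in (i) is at most $17\Cp$, and also at most $(1+4\eta^{1/2})^2\Cp$. The first bound and $\E T\ge B$ give the lower bound in (ii). The second bound and $\Cp\le\eta$ give the lower bound in (iii).

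\subsection{Step Four: Upper Bound on the ARL}

Now let $\lambda=1$, so that $\pi_s=1/(B+1)$ and $v_s=1-s/(B+1)$. For an interval $I$ of times put
\[
N_I=\frac1{B+1}\sum_{s\in I}\mu(W_s).
\]
If $N_I>0$, then $W_s\in A$ for some $s\in I$. For $I=\{0,\ldots,B\}$ we have $\E N_I=\Cp$, and Lemma \ref{lem:cov} gives $\E N_I^2\le2\Cp$. So $\PP(\tau\le B)\ge\Cp/2$, and (\ref{eq:up}) gives the upper bound in (ii).

For (iii), put $\eps=\eta^{1/4}$. By (ii) we may assume that $\eps$ is below a small absolute constant. All constants in the rest of this step are absolute. Let $m=\lceil\eps(B+1)\rceil$ and $\delta=m/(B+1)$. By (\ref{eq:basic}), $\eps\le\delta\le2\eps$. Let $p=\PP(\tau<m)$.

For any $\rho$ as in Lemma \ref{lem:stop} we have $\PP(\rho<m)\le p$. By the Cauchy--Schwarz inequality, Doob's $L^2$ inequality and (\ref{eq:var}), the last term of (\ref{eq:stop}) is at most
\begin{equation}\label{eq:err}
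3\Big(p\sum_{s<m}s^2\pi_s^2\,\frac{\Cp}B\Big)^{1/2}\le3\delta\,(p\,\delta\Cp)^{1/2}
\end{equation}
in absolute value.

First take $\rho=\tau$. Since $\E[h(W_m);\tau<m]\le(p\eta\Cp)^{1/2}$, the left side of (\ref{eq:stop}) is at least $(1-\delta)\{p+\Cp-(p\eta\Cp)^{1/2}\}$. As $\eta\le\delta$, we get
\[
(1-\delta)p\le\delta\Cp+(1+3\delta)(p\,\delta\Cp)^{1/2},\qquad\text{and so}\qquad p\le C\delta\Cp .
\]
Next call a block $I$ of $m$ consecutive times \emph{heavy} if $N_I>\eps$, and let $q$ be the probability of this. Take for $\rho$ the first $s<m$ with $N_{\{0,\ldots,s\}}>\eps$, and $\rho=\infty$ if there is none. The sum in (\ref{eq:stop}) is then at most $\eps$, and it vanishes unless $\tau<m$. So the left side of (\ref{eq:stop}) is at most $q+(1-\delta)\Cp+\eps p$. With (\ref{eq:err}), this gives
\[
q\ge(1-C\eps)\,\delta\Cp .
\]

Finally take $\ell=\lceil\eps^{-2}\rceil$ consecutive blocks, and let $n=\ell m$. Each boundary between blocks is straddled by at most $j$ pairs of times at lag $j$, and $\gamma(j)=\Cp^2$ for $j>B$. Markov's inequality and Lemma \ref{lem:cov} give
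\[
\sum_{I<I'}\PP(I\text{ and }I'\text{ are heavy})\le\eps^{-2}\sum_{I<I'}\E N_IN_{I'}
\le\eps^{-2}\{\ell\eta\Cp+(\ell\delta\Cp)^2\}\le C\eps\,\ell\delta\Cp .
\]
The last step uses $\Cp\le\eta=\eps^4$, $\delta\ge\eps$ and $\ell\delta\le4/\eps$. By Bonferroni's inequality,
\[
\PP(\tau<n)\ge(1-C\eps)\,n\Cp/(B+1).
\]
Since $n\ge(B+1)/\eps$ and $1/B\le2\eta$, inequality (\ref{eq:up}) yields $\E T\le(1+C\eps)B/\Cp$. \qed

\section{PROOF OF LEMMA \ref{lem:clump}}\label{app:clump}

Write $\Ent(G)=\E[G\log G]-\E G\log\E G$, and let $\Ent_i$ be the entropy in coordinate $i$. For bounded $g\ge0$ we use three facts:
\begin{align}
\Ent(g^2)&\le\textstyle\sum_i\E\Ent_i(g^2),\label{eq:tens}\\
\Ent(g^2)&\le2(\sup g/\inf g)^2\Var(g)\quad\text{if }\inf g>0,\label{eq:one}\\
\Ent(g^2)&\ge\E g^2\,\log\{\E g^2/(\E g)^2\}\ge\E g^2\,\log\{1/\PP(g>0)\}.\label{eq:jen}
\end{align}
The first is the subadditivity of entropy (Boucheron et al., 2013, Chapter 4). The second holds on any probability space, since Taylor's formula gives $\Ent(G)\le\Var(G)/(2\inf G)$, and $\Var(g^2)\le4(\sup g)^2\Var(g)$. The third follows from Jensen's inequality under the weight $g^2/\E g^2$ and the Cauchy--Schwarz inequality.

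(i) For finitely supported $P$ there is a finite $c_P$ with $\Ent(g^2)\le c_P\Var(g)$ for all functions of one coordinate (Diaconis and Saloff-Coste, 1996). By (\ref{eq:tens}), $\Ent(h^2)\le c_P\cE(h)\le c_P\Cp$. By (\ref{eq:jen}), $\eta\log(\eta/\Cp)\le c_P$. So either $\eta\le\Cp^{1/2}\le1/\log(1/\Cp)$, or $\eta\le2c_P/\log(1/\Cp)$.

(ii) Let $h^y$ be the potential of $\{Y>-y\}$. Put $\kappa=K+1$ and
\[
g=\int_0^\infty h^y\,\kappa e^{-\kappa y}\,dy\ \ge\ h\ >\ 0 .
\]
Then $\E g\le\kappa M$, and $\cE(g)\le4M$ by Minkowski's inequality. Suppose that $w$ and $w'$ differ in one coordinate. Run the resampling dynamics from both, with the same clocks and the same draws. The two copies always differ in at most one coordinate, so $h^y(w')\le h^{y+1}(w)$. Hence $g(w')\le e^\kappa g(w)$. Now (\ref{eq:tens})--(\ref{eq:jen}) give
\[
\|g\|^2\log\{\|g\|^2/(\kappa M)^2\}\le2e^{2\kappa}\cE(g)\le8e^{2\kappa}M .
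\]
So either $\|g\|^2\le\kappa^2M^{3/2}\le\kappa^2M/\log(1/M)$, or $\|g\|^2\le16e^{2\kappa}M/\log(1/M)$. \qed

\section{PROOF OF THEOREM \ref{thm:mmd}}\label{app:mmd}

A fourth-moment bound for a single $f\in\cF$ gives $\E S\ge c\sqrt B$ for some $c>0$, so $\sqrt B=o(u)$. Put
\[
\theta=\frac u{B\sigma^2}\to0,\qquad\Lambda=\theta u=B\theta^2\sigma^2\to\infty,\qquad Y=\theta(S-u).
\]
Then $A=\{Y>0\}$ and $|Y^{(i)}-Y|\le2\theta$. With $\E'$ denoting the average over the replacement, define
\[
\Gamma_\pm=\sum_i\E'(Y^{(i)}-Y)_\pm^2\ \le\ 4B\theta^2=O(\Lambda).
\]
A \emph{test function} is a smooth $\varphi:\mathbb R\to\mathbb R$ whose derivative has compact support. We will show that $\log(1/\alpha)\sim\Lambda/2$, that $\|h\|^2=O(\alpha)$, and that $\Cp(A)\sim\Lambda\alpha$.

\subsection{Step One: One-Sided Bounds on Drift and Variance}

We use two classical bounds. Bousquet's (2002) inequality states that, for $t>0$,
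\[
\PP(S\ge\E S+t)\le\exp\{-t^2/(2B\sigma^2+4\E S+2t/3)\}.
\]
Kolmogorov's lower bound (Ledoux and Talagrand, 1991, Lemma 8.1) concerns a sum of independent centered variables bounded by one, with total variance $V$. It states that the sum exceeds $t$ with probability at least $\exp\{-(1+o(1))t^2/(2V)\}$ when $V^{1/2}\ll t\ll V$. Apply it to one $f$ with $Pf^2\sim\sigma^2$. Together the two bounds give
\begin{equation}\label{eq:log}
\log\PP(Y>y)\sim-\Lambda/2\qquad\text{for each fixed }y .
\end{equation}

\begin{lemma}[Drift and variance]\label{lem:dv}
We have $LY\le\Lambda+Y$ everywhere. Fix $\eps\in(0,1)$ and $R>0$. On $\{Y\ge-R\}$, outside an event of probability $o(\alpha)$,
\[
\Gamma_+\ge(1-2\eps)\Lambda,\qquad\Gamma_-\le(1+\eps)\Lambda .
\]
\end{lemma}

\begin{proof}
Given $w$ and $\delta>0$, choose $f\in\cF$ with $\sum_if(w_i)\ge S(w)-\delta$. If $w_i$ is replaced by $x$, then
\begin{equation}\label{eq:inc}
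S^{(i)}-S\ge f(x)-f(w_i)-\delta .
\end{equation}
Average over $x$, sum over $i$ and let $\delta\to0$. This gives $LS\le S$, which is the first claim.

For the second claim we discard two events. The first is that $\sum_if(w_i)\ge u-(R+1)/\theta$ for some $f\in\cF$ with $Pf^2\le(1-\eps)\sigma^2$. By Bousquet's inequality for this subclass, its probability is at most $\exp\{-(1+o(1))\Lambda/(2-2\eps)\}=o(\alpha)$.

The second is the event $\{\Delta>\eps\sigma^2\}$, where
\[
\Delta=\sup_{f\in\cF,\ |a|\le1,\ \pm}\Big|\frac1B\sum_i\{a-f(w_i)\}_\pm^2-P(a-f)_\pm^2\Big| .
\]
The function $(a-t)_\pm^2$ is 4-Lipschitz in each variable on $[-1,1]^2$. For fixed $a$ and sign, the symmetrization and contraction inequalities (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) bound the expected supremum over $f$ by $C\,\E S/B\to0$. A finite grid in $a$ then gives $\E\Delta\to0$. Changing one coordinate changes $\Delta$ by at most $4/B$. By the bounded differences inequality, the event has probability at most $e^{-cB}$ for some $c>0$. This is $o(\alpha)$, since $\Lambda=o(B)$.

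Outside these events and on $\{Y\ge-R\}$, the function $f$ in (\ref{eq:inc}) satisfies $(1-\eps)\sigma^2<Pf^2\le\sigma^2$ once $\delta$ is small. By symmetry, $\iint\{f(x)-f(x')\}_\pm^2\,P(dx)P(dx')=Pf^2$. Hence both quantities
\[
\frac1B\sum_i\int\{f(x)-f(w_i)\}_\pm^2\,P(dx)
\]
lie within $\eps\sigma^2$ of $Pf^2$. Inequality (\ref{eq:inc}) bounds the positive part of $S^{(i)}-S$ from below and its negative part from above. Letting $\delta\to0$ completes the proof.
\end{proof}

\subsection{Step Two: Growth of the Tail and Short Clumps}

Let $\psi(y)=\min\{(y+\frac1{16})_+,\frac18\}$. The pair $(Y,Y^{(i)})$ is exchangeable. Once $2\theta\le1/16$, Lemma \ref{lem:dv} gives
\begin{align*}
\E[\psi(Y)LY]&=\sum_i\E\big[(Y^{(i)}-Y)_+\{\psi(Y^{(i)})-\psi(Y)\}\big]\\
&\ge\E[\Gamma_+;-\tfrac1{16}\le Y\le0]\ \ge\ \tfrac12\Lambda\,\PP(-\tfrac1{16}\le Y\le0)-o(\Lambda\alpha).
\end{align*}
Since $LY\le\Lambda+Y$, the left side is at most $\frac14\Lambda\,\PP(Y\ge-\frac1{16})+\E[Y;Y>\Lambda]$. The last term is at most $\theta\|S\|\,\PP(S>2u)^{1/2}$. This is $o(\Lambda\alpha)$, because $\Var S\le B$ and $\PP(S>2u)\le e^{-(2+o(1))\Lambda}$. Rearranging gives $\PP(Y\ge-\frac1{16})\le(2+o(1))\alpha$.

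Every sequence of thresholds $u'\in[u/2,u]$ satisfies the hypotheses of the theorem. So for large $B$ the bound $\PP\{S>u'-1/(16\theta)\}\le3\,\PP(S>u')$ holds for all such $u'$ at once. Iterating it, we find that for large $B$
\begin{equation}\label{eq:grow}
\PP(Y>-y)\le3e^{18y}\alpha\qquad\text{for all }y\ge0 .
\end{equation}
The iteration covers $y\le\Lambda/2$, and for larger $y$ the right side exceeds one.

The trial function $g=\min\{(Y+y+1)_+,1\}$ has $\cE(g)=\sum_i\E(g-g^{(i)})_+^2\le4B\theta^2\PP(g>0)$. Hence $\Cp(\{Y>-y\})\le C\Lambda\alpha e^{18y}$. Lemma \ref{lem:clump}(ii) with $M=C\Lambda\alpha$, together with (\ref{eq:log}), gives
\begin{equation}\label{eq:h2}
\|h\|^2=O(\alpha).
\end{equation}

\subsection{Step Three: Diffusion Approximation Near the Threshold}

Let $\chi\ge0$ be smooth with compact support. By exchangeability and (\ref{eq:grow}),
\[
\E[(\Gamma_+-\Gamma_-)\chi(Y)]=\sum_i\E\big[(Y^{(i)}-Y)_+^2\{\chi(Y)-\chi(Y^{(i)})\}\big]=O(B\theta^3\alpha)=o(\Lambda\alpha).
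\]
Write $\Gamma_+-\Gamma_-=(\Gamma_+-\Lambda)+(\Lambda-\Gamma_-)$. By Lemma \ref{lem:dv}, the negative part of each bracket contributes $o(\Lambda\alpha)$. The positive parts must then do the same, so $\E[|\Gamma_\pm-\Lambda|\chi(Y)]=o(\Lambda\alpha)$.

For a test function $\varphi$, expand $\varphi(Y^{(i)})$ about $Y$. The third-order terms contribute $O(B\theta^3\alpha)$, and we obtain
\begin{align}
\E\big|L\varphi(Y)-\varphi'(Y)LY+\Lambda\varphi''(Y)\big|&=o(\Lambda\alpha),\label{eq:gen}\\
\cE(\varphi(Y))&=\Lambda\,\E\varphi'(Y)^2+o(\Lambda\alpha).\label{eq:en}
\end{align}

\subsection{Step Four: The Tail Is Locally Exponential}

By (\ref{eq:grow}), the measures $\PP(Y\in\cdot)/\alpha$ are bounded on each $[-R,\infty]$. Let $\zeta$ be any subsequential vague limit on $(-\infty,\infty]$, and let $F(y)=\zeta((y,\infty])$. We show that $F(y)=e^{-y}$.

\emph{An upper bound on the rate of decay.} Apply (\ref{eq:gen}) with $\varphi'=\chi\ge0$. Since $\E L\varphi(Y)=0$,
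\begin{equation}\label{eq:curv}
0\le\E[\chi(Y)(\Lambda+Y-LY)]=\Lambda\,\E[\chi(Y)-\chi'(Y)]+o(\Lambda\alpha).
\end{equation}
Thus $\int(\chi-\chi')\,d\zeta\ge0$ for all such $\chi$. This says that the distribution $e^y\zeta$ has a nonnegative derivative. So $\zeta$ has a density $p$ on $\mathbb R$ with $e^yp(y)$ nondecreasing. It follows that $F(0)=1$, that $p\le F$, and hence that $F>0$. The function $z=-\log F$ is therefore Lipschitz, with derivative $r=p/F\in[0,1]$.

\emph{A Hardy inequality.} Let $\varphi\ge0$ be a test function vanishing on $(-\infty,-R]$. Then $\sqrt\varphi$ is Lipschitz, because $\varphi'^2\le2\varphi\sup|\varphi''|$. Fix all coordinates except the $i$-th, so that $Y$ ranges within an interval of length $2\theta$. There are two cases.
\begin{itemize}
\item If $\sup\varphi(Y)\ge\theta^{3/2}$ over this range, then $\sup\varphi(Y)/\inf\varphi(Y)=1+O(\theta^{1/4})$, and we apply (\ref{eq:one}).
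\item Otherwise $\Ent_i(\varphi(Y)^2)\le\theta^3$, and this entropy vanishes unless $Y>-R-1$ throughout the range.
\end{itemize}
By (\ref{eq:tens}) and (\ref{eq:en}),
\[
\Ent(\varphi(Y)^2)\le(2+o(1))\,\cE(\varphi(Y))+O(B\theta^3\alpha)=2\Lambda\,\E\varphi'(Y)^2+o(\Lambda\alpha).
\]
By (\ref{eq:jen}) and (\ref{eq:log}), the left side is at least $(\frac12+o(1))\Lambda\,\E\varphi(Y)^2$. Therefore
\begin{equation}\label{eq:hardy}
\int\varphi^2\,d\zeta\le4\int\varphi'^2\,d\zeta .
\end{equation}
By mollification, (\ref{eq:hardy}) extends to Lipschitz $\varphi\ge0$ that vanish near $-\infty$ and are constant near $+\infty$.

\emph{Rigidity.} Let $\varphi$ rise linearly from $0$ to $1$ on $[y-4,y]$. Then (\ref{eq:hardy}) gives $F(y)\le F(y-4)/4$. Hence $z$ maps $\mathbb R$ onto $\mathbb R$. Also $r>0$ everywhere: if $p$ vanished at a point, it would vanish to the left of that point, and $F$ would be bounded.

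Now fix a smooth, compactly supported $\omega\ge0$ that equals one near $0$. Apply (\ref{eq:hardy}) to $\varphi=e^{z/2}\omega(z/n)$, and put $\Omega_n=\omega(z/n)+2\omega'(z/n)/n$. Since $d\zeta=re^{-z}dy$, the inequality reads
\[
\int\omega(z/n)^2\,r\,dy\le\int r^2\,\Omega_n^2\,r\,dy .
\]
Changing variables from $y$ to $z$ shows that $\int\Omega_n^2\,r\,dy=\int\omega(z/n)^2r\,dy+\frac4n\int\omega'(t)^2dt$. Subtracting,
\[
\int(1-r^2)\,\Omega_n^2\,r\,dy\le\frac4n\int\omega'(t)^2dt .
\]
Let $n\to\infty$. Fatou's lemma gives $r=1$ almost everywhere, so $F(y)=e^{-y}$. As the subsequence was arbitrary,
\begin{equation}\label{eq:exp}
\PP(Y>y)\sim e^{-y}\alpha\qquad\text{for each fixed }y\in\mathbb R .
\end{equation}

\subsection{Step Five: Evaluating the Capacity}

Since $\int(\chi-\chi')e^{-y}dy=0$, the right side of (\ref{eq:curv}) is $o(\Lambda\alpha)$. The integrand in the middle of (\ref{eq:curv}) is nonnegative, so $\E[\chi(Y)|LY-\Lambda|]=o(\Lambda\alpha)$. Thus (\ref{eq:gen}) improves to
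\begin{equation}\label{eq:gen2}
\E\big|L\varphi(Y)-\Lambda\{\varphi'(Y)-\varphi''(Y)\}\big|=o(\Lambda\alpha).
\end{equation}

For the upper bound on the capacity, take a test function with $\varphi=0$ on $(-\infty,-R]$ and $\varphi=1$ on $[0,\infty)$. By (\ref{eq:en}) and (\ref{eq:exp}),
\[
\Cp(A)\le\Lambda\alpha\Big\{\int\varphi'^2e^{-y}dy+o(1)\Big\}.
\]
The infimum of the integral over such $\varphi$ is $1/(1-e^{-R})$. Letting $R\to\infty$ gives $\Cp(A)\le(1+o(1))\Lambda\alpha$.

For the lower bound, fix $\eps,R>0$. Let $\chi$ be smooth and supported on $[-R-1,\eps]$. Let it rise to one on $[-R-1,-R]$ with slope at most two, equal one on $[-R,0]$, and fall to zero on $[0,\eps]$. Put $\varphi(y)=\int_{-\infty}^ye^t\chi(t)\,dt$. Then $0\le\varphi\le e^\eps$ and $\varphi'-\varphi''=-e^y\chi'$. By Lemma \ref{lem:pot} and (\ref{eq:gen2}),
\[
e^\eps\Cp(A)\ge\E[\mu\,\varphi(Y)]\ge\E[h\,L\varphi(Y)]=-\Lambda\,\E[h\,e^Y\chi'(Y)]+o(\Lambda\alpha).
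\]
On $\{Y>0\}$ we have $h=1$, so this region contributes $(1+o(1))\Lambda\alpha$. By (\ref{eq:h2}) and (\ref{eq:exp}), the region $\{Y\le-R\}$ contributes at most
\[
2\Lambda e^{-R}\,\|h\|\,\PP(Y>-R-1)^{1/2}\le Ce^{-R/2}\Lambda\alpha
\]
in absolute value for large $B$, where $C$ does not depend on $R$. Letting $R\to\infty$ and $\eps\to0$ gives
\begin{equation}\label{eq:cap}
\Cp(A)\sim\Lambda\alpha\sim2\alpha\log(1/\alpha).
\end{equation}
By (\ref{eq:h2}), $\eta=O(1/\Lambda)$. Theorem \ref{thm:main}(iii) now gives (\ref{eq:univ}). \qed

\section{PROOF OF COROLLARY \ref{cor:scanB}}\label{app:scanB}

\begin{lemma}[Stability]\label{lem:stab}
In the setting of Appendix \ref{app:mmd}, let $A'$ be symmetric. Suppose that for each $\eps>0$ there is a symmetric event $E$ of probability $o(\alpha/B)$ such that
\[
\{Y>\eps\}\subset A'\cup E\qquad\text{and}\qquad A'\subset\{Y>-\eps\}\cup E .
\]
Then $P^B(A')\sim\alpha$, and (\ref{eq:univ}) holds for the detector with alarm set $A'$.
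\end{lemma}

\begin{proof}
Apply (\ref{eq:h2}), (\ref{eq:exp}) and (\ref{eq:cap}) to the thresholds $u\pm\eps/\theta$. The sets $\{Y>\pm\eps\}$ have probabilities asymptotic to $e^{\mp\eps}\alpha$, capacities asymptotic to $e^{\mp\eps}\Lambda\alpha$, and potentials of squared norm $O(\alpha)$. By (\ref{eq:basic}), the capacity of $E$ and the squared norm of its potential are $o(\alpha)$. Use monotonicity and subadditivity, and let $\eps\to0$. This gives $P^B(A')\sim\alpha$, $\Cp(A')\sim\Lambda\alpha$, and a clump index $O(1/\Lambda)$. Theorem \ref{thm:main}(iii) applies.
\end{proof}

To prove the corollary, let $\cF$ consist of the functions $\langle e,\xi\rangle$, with $e$ in a countable dense subset of the unit ball that is closed under negation. Then $S=|\sum_i\xi(w_i)|$, $\sigma^2=\|\Sigma\|_{\rm op}$ and $\E S\le\sqrt B$. Put
\[
D=\sum_i|\xi(w_i)|^2,\qquad u^2=b\{2B(B-1)\}^{1/2}\|\Sigma\|_{\rm HS}+\E D .
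\]
Then $\sqrt B\ll u\ll B$, and by (\ref{eq:Z}) we have $\{Z'>b\}=\{S^2>u^2+D-\E D\}$.

Let $E=\{|D-\E D|>\eps B\sigma^2\}$. By Hoeffding's inequality it has probability at most $2e^{-cB}$, which is $o(\PP(S>u)/B)$. Since $B\sigma^2=u/\theta$, the quantity $u^2+D-\E D$ lies between $(u-\eps/\theta)^2$ and $(u+\eps/\theta)^2$ outside $E$, for large $B$. So Lemma \ref{lem:stab} applies with $A'=\{Z'>b\}$. \qed

\section{PROOF OF THEOREM \ref{thm:rice}}\label{app:rice}

Let $G(z)=\E[Z;Z>z]$, which is positive and nonincreasing on $[a,b]$. Let $\varphi$ and $\psi$ vanish on $(-\infty,a]$, with $\varphi'=\mathbf 1_{[a,b]}/(JG)$ and $\psi'=\varphi'^2$. Then $\varphi(Z)=1$ on $A$, and $\|\varphi(Z)\|^2\le\PP(Z>a)$. By the Cauchy--Schwarz inequality, $\{\varphi(s)-\varphi(t)\}^2\le(s-t)\{\psi(s)-\psi(t)\}$. Hence
\[
\cE(\varphi(Z))\le\cE(Z,\psi(Z))=d\,\E[Z\psi(Z)]=d\int\varphi'(z)^2G(z)\,dz=d/J .
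\]
Theorem \ref{thm:main}(i) with $g=\varphi(Z)$ completes the proof. \qed

\medskip
It remains to show that the bound is asymptotically exact in the setting of Corollary \ref{cor:scanB}. Put $\kappa=\|\Sigma\|_{\rm HS}/(\sqrt2\,\|\Sigma\|_{\rm op})$. In Appendix \ref{app:scanB} we have $\Lambda\sim2\kappa b$, and lowering $b$ by a fixed $s$ lowers the threshold for $Y$ by $\kappa s+o(1)$. So (\ref{eq:log}), (\ref{eq:exp}) and Lemma \ref{lem:stab} give
\[
\log(1/\alpha)\sim\kappa b,\qquad\PP(Z'>b-s)\sim e^{\kappa s}\alpha .
\]
For fixed $\eps>0$, the first relation applied at the levels $(1+\eps)b$ and $3b$ gives
\[
\E[Z';Z'>(1+\eps)b]\le3b\,\PP\{Z'>(1+\eps)b\}+\PP(Z'>3b)^{1/2}=o(\alpha).
\]
Hence $G(b-s)\sim b\,e^{\kappa s}\alpha$. Taking $a=b-R$, we obtain $J\sim(1-e^{-\kappa R})/(\kappa b\alpha)$ and $\PP(Z'>a)=o(b\alpha)$. The bound in Theorem \ref{thm:rice} is therefore asymptotic to
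\[
(1-e^{-\kappa R})\,\frac{B}{2\alpha\log(1/\alpha)},
\]
and letting $R\to\infty$ recovers (\ref{eq:univ}).

\end{document}
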